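# A log\* Law for Learning Intervals and the Value of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the optimal mistake probability for initial intervals depends on the size $N$ of the domain. With $m$ labeled and $u$ unlabeled examples from an unknown distribution, it is
$$\frac{1}{m+1}\left(1-\Theta\left(\min\left\{1,\ \frac1m+\frac1{\log^*N}+\frac um\right\}\right)\right).$$
Thus the leading constant of an ordinary learning curve, with no privacy or computational constraint, is governed by the iterated logarithm of the domain size. The main ingredient is a supervised algorithm that extracts from the numerical values of its examples the benefit of $\Theta(m/\log^*N)$ unlabeled examples. It inspects $O(\log^*N)$ examples on each side of the decision boundary, and we prove that this many are necessary. It follows that, for large $N$ and $m\ge N$, knowledge of the distribution is worth a factor $2-\Theta(1/\log^*N)$.

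**Keywords:** Prediction model, initial intervals, semi-supervised learning, finite precision, Ramsey theory.

## 1. Introduction

Suppose that a test point falls between the positive and the negative training examples. Can the training data say anything useful about its label, if nothing is assumed about the distribution? A maximum margin algorithm consults the distances to the two nearest examples. The one-inclusion algorithm, which is the source of the classical guarantee, needs no distances at all.

The question can be posed exactly for initial intervals in the prediction model of Haussler et al. (1994). An unknown threshold $\theta$ assigns the label $+$ to the points $x\le\theta$ and $-$ to the rest. A learner receives $m$ labeled draws from an unknown distribution $D$ and predicts the label of one more draw. Write $\mathrm{opt}(m)$ for the smallest mistake probability that can be guaranteed over the real line. Helmbold and Long (2012) and Haussler et al. (1994) proved, respectively, the two sides of
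$$\left(\frac1{\sqrt e}-o(1)\right)\frac1m\le \mathrm{opt}(m)\le\frac1{m+1}.\tag{1}$$
Helmbold and Long also showed that a learner who is told $D$ achieves $(\frac12+o(1))/m$. So unlabeled data, which reveal $D$, improve the leading constant.

Unlabeled data help by revealing which gaps between examples carry much probability. The numerical lengths of the gaps would seem to be no substitute, since an adversary can distort them by a monotone change of scale that depends on $\theta$. But instances are stored with finitely many bits, so such distortions cannot be compounded forever.

We determine how much a learner can gain from this limitation. On the domain $\{1,\dots,N\}$, the optimal leading constant is
$$1-\Theta(1/\log^*N).$$
Our main result is an algorithm that attains such a constant for every distribution and every target. Its relative saving over $1/(m+1)$ is, up to constant factors, what $m/\log^*N$ unlabeled examples would provide. We also show that almost all of the saving disappears if the learner looks only at the $\frac14\log^*N$ examples nearest the boundary on each side. The two support vectors determine the version space, but they do not suffice for placing the boundary optimally.

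The algorithm comes from a guessing game. Hide the six examples on each side of a gap in the sorted sample, and try to name a point of that gap from the remaining examples. We show that among any $O(\log^*N)$ consecutive gaps between distinct examples, there is one where this succeeds with constant probability. A successful guess acts like an unlabeled example, because it was made without seeing the examples around it. A sum-of-squares identity converts each success into a reduction of the error, wherever $\theta$ lies.

The matching lower bound is the easier half, and uses a standard application of Ramsey's theorem. As $N\to\infty$ it also shows that the right side of (1) is asymptotically tight.

**Related work.** Ben-David et al. (2008) introduced knowledge of $D$ as a model of abundant unlabeled data. In the worst case over distributions it improves expected error by at most a factor of about $e$ (Daniely and Shalev-Shwartz, 2014; Asilis et al., 2025). Larger gains are possible for particular distributions (Darnstädt et al., 2013; Golovnev et al., 2019); see Dughmi and Pour (2026) for recent work on that comparison. Li et al. (2001) showed that the constant $1$ is optimal for certain tree-shaped classes of VC-dimension one. We know of no earlier analysis of how the constant for initial intervals depends on $N$.

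The use of Ramsey's theorem to make an algorithm depend only on order goes back at least to Moran et al. (1985). Our lower bounds follow the way Alon et al. (2019) applied it to private learning. Privately learning thresholds takes $\tilde\Theta(\log^*N)$ examples (Bun et al., 2015; Alon et al., 2019; Cohen et al., 2023). In that setting the dependence on $N$ is caused by the privacy constraint.

Repeatedly shrinking a domain to logarithmic size is an idea of Cole and Vishkin (1986), used in private learning by Beimel et al. (2013). Our locality bound is analogous to that of Linial (1992) for distributed coloring. The closest relative of our game is due to Gravin et al. (2023), who use a rank-guessing game to show that numerical values can beat comparisons unless the domain has tower size. Our game asks for a point inside a hidden gap. It must also be won with a probability that does not decay with the depth of the recursion.

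## 2. Further Preliminaries and Main Results

The domain is $[N]=\{1,\dots,N\}$ with $N\ge2$, and the targets are $\theta\in\{0,\dots,N\}$. An algorithm $\mathcal A$ receives $m\ge1$ labeled examples, $u\ge0$ unlabeled examples and a test point, all drawn independently from $D$. It may randomize, and it knows $N$. Let $\mathrm{Err}(\mathcal A;D,\theta)$ be its mistake probability, and put
$$\mathrm{opt}_N(m,u)=\inf_{\mathcal A}\sup_{D,\theta}\mathrm{Err}(\mathcal A;D,\theta).$$

Define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*N$ is the least $j$ with $\mathrm{tow}(j)\ge N$. Throughout, we write
$$n=m+1,\qquad L=\log^*N,\qquad \varepsilon=\min\left\{1,\ \frac1m+\frac1L+\frac um\right\}.$$

We begin with the lower bound.

**Theorem 1** *There is an absolute constant $C$ such that $\mathrm{opt}_N(m,u)\ge(1-C\varepsilon)/(m+1)$ for all $N,m,u$.*

Call a supervised algorithm *$k$-local* if it uses only the test point, the $k$ greatest positive examples and the $k$ least negative examples. Examples are counted with multiplicity, and if there are fewer than $k$ of one sign, all of them are used. Maximum margin algorithms are $1$-local, as is any vote over the version space with fixed weights.

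Our main result matches Theorem 1.

**Theorem 2** *There is an absolute constant $c>0$ such that $\mathrm{opt}_N(m,u)\le(1-c\varepsilon)/(m+1)$ for all $N,m,u$. Moreover, there is a $128L$-local algorithm that uses no unlabeled examples and, for all $D$ and $\theta$, has mistake probability at most*
$$\left(1-\frac c{\log^*N}\right)\frac1{m+1}.$$

This degree of locality is optimal up to a constant factor.

**Theorem 3** *Let $N$ be sufficiently large, $1\le k\le L/4$ and $m\ge100L$. For every $k$-local algorithm $\mathcal A$ there are $D$ and $\theta$ with $\mathrm{Err}(\mathcal A;D,\theta)\ge(1-2^{-L})/(m+1)$.*

Finally, let $\mathrm{opt}^*_N(m)=\sup_D\inf_{\mathcal A}\sup_\theta\mathrm{Err}(\mathcal A;D,\theta)$ be the optimal guarantee for algorithms that are told $D$.

**Corollary 4** *For all sufficiently large $N$ and all $m\ge N$,*
$$\frac{\mathrm{opt}_N(m,0)}{\mathrm{opt}^*_N(m)}=2-\Theta\left(\frac1{\log^*N}\right).$$

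## 3. Proof of Theorem 1

We use the following quantitative Ramsey theorem, in the form stated by Alon et al. (2019). Here $\exp_j$ is the $j$-fold iterate of $x\mapsto2^x$.

**Lemma 5 (Erdős and Rado, 1952)** *Let $M>s\ge2$ and $Q\ge2$ be integers. Color the $s$-element subsets of a set of size at least $\exp_{s-1}(3MQ\log_2Q)$ with $Q$ colors. Then some $M$-element subset has all of its $s$-element subsets colored alike.*

We also use two elementary facts.

- Let $j_1<\dots<j_k$ be a uniformly random $k$-subset of $[M]$, and set $j_0=0$ and $j_{k+1}=M+1$. The *spacings* $j_{i+1}-j_i$ form a uniformly random composition of $M+1$ into $k+1$ positive parts. In particular, they are exchangeable.
- If $K$ is binomial with mean $\mu>0$, then $\mathbb E[1/(K+1)]\le1/\mu$.

Suppose first that $u=0$, and put $s=\min\{n,\lfloor L/2\rfloor\}$. We will show that $n\cdot\mathrm{opt}_N(m,0)\ge1-7/s$ whenever $s$ exceeds an absolute constant. For smaller $s$ the theorem holds by taking $C$ large.

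Fix an algorithm $\mathcal A$. By shuffling its input we may assume that it ignores the order of the training examples. For $1\le i\le k\le s$ and $2\le z_1<\dots<z_k\le N$, let $f_{k,i}(z_1,\dots,z_k)$ be the probability that $\mathcal A$ predicts $+$ on $z_i$ when its training set consists of

- $z_1,\dots,z_{i-1}$ labeled $+$,
- $z_{i+1},\dots,z_k$ labeled $-$, and
- $n-k$ copies of the point $1$ labeled $+$.

Color each set $\{z_1<\dots<z_s\}\subseteq\{2,\dots,N\}$ with the array of numbers $\lfloor s f_{k,i}(z_1,\dots,z_k)\rfloor$. This uses at most $Q=(s+1)^{s^2}$ colors. For large $s$ we have $3(s^3+s)Q\log_2Q\le\mathrm{tow}(s)$, and
$$\exp_{s-1}(\mathrm{tow}(s))=\mathrm{tow}(2s-1)\le\mathrm{tow}(L-1)\le N-1.$$
So Lemma 5 gives a homogeneous set of size $s^3+s$. Remove its $s$ greatest elements and call the rest $H$. Any set of at most $s$ points of $H$ can be completed to an $s$-set with removed elements. Hence each $f_{k,i}$ varies by at most $1/s$ over tuples from $H$.

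Let $D$ draw a uniform point of $H$ with probability $s/(4n)$, and the point $1$ otherwise. Choose $\theta$ uniformly from $H\cup\{1\}$. Among the $n$ training and test points, let $K$ be the number that lie in $H$.

Condition on $K=k\le s$ and on these points being distinct, say $z_1<\dots<z_k$. Let $I$ of them be positive. Since the spacings have equal means, $I$ is uniform on $\{0,\dots,k\}$. Each of the $n$ points is equally likely to be the test point. Counting only mistakes on $z_I$ and $z_{I+1}$, we find that $n$ times the conditional mistake probability is at least
$$\frac1{k+1}\sum_{i=1}^k\left(1-\max_Hf_{k,i}+\min_Hf_{k,i}\right)\ge1-\frac1{k+1}-\frac1s.$$

Now $K$ is binomial with mean $s/4$. Thus $\mathbb E[1/(K+1)]\le4/s$, and $\Pr(K>s)\le1/s$ by Chebyshev's inequality. The probability that a point of $H$ is repeated is at most $(s/4)^2/s^3\le1/s$. Altogether $n\cdot\mathrm{Err}(\mathcal A;D,\theta)\ge1-7/s$ on average over $\theta$, and therefore for some $\theta$.

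For general $u$, revealing the labels of the unlabeled examples can only help, so $\mathrm{opt}_N(m,u)\ge\mathrm{opt}_N(m+u,0)$. Since $(m+1)/(m+u+1)\ge1-u/m$, we obtain
$$1-(m+1)\,\mathrm{opt}_N(m,u)=O\left(\frac1m+\frac1L+\frac um\right).$$
The left side is also at most $1$, which completes the proof of Theorem 1.

## 4. Proof of Theorem 2

We first reduce prediction to the problem of assigning scores to the sorted points. We then solve the guessing game, and finally turn its solution into scores.

### 4.1. Scores

To break ties, attach an independent uniform tag from $[0,1]$ to every point, and order the tagged points lexicographically. Let $X_1<\dots<X_n$ be the tagged training and test points, and let $x_1\le\dots\le x_n$ be their values. *Gap $j$* lies between the points of ranks $j$ and $j+1$, and gaps $0$ and $n$ lie at the two ends. Let $I$ be the number of positive points, so that the target is in gap $I$.

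A *score vector* $q\in[0,1]^n$ is any function of $X_1,\dots,X_n$ and the tagged unlabeled examples. It may not depend on the labels or on which point is the test point. By convention, $q_0=1$ and $q_{n+1}=0$.

A score vector defines an algorithm. If the training labels force the label of the test point, predict that label. Otherwise, if the test point has rank $i$, predict $+$ with probability $q_i$. The next lemma is the leave-one-out argument of Haussler et al. (1994).

**Lemma 6** *This algorithm satisfies $n\cdot\mathrm{Err}\le1-\mathbb E[q_I-q_{I+1}]$.*

**Proof:** Given the sorted points and the unlabeled examples, the rank of the test point is uniform. Its label is forced unless the rank is $I$ or $I+1$. In those two cases the mistake probabilities are at most $1-q_I$ and $q_{I+1}$. ∎

We call $\mathbb E[q_I-q_{I+1}]$ the *saving* of $q$. The $n+1$ differences $q_j-q_{j+1}$ sum to $1$. So a saving that does not vanish with $n$ requires some of them to be negative, in places that the target cannot exploit.

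### 4.2. A guessing game

Let $w=128L-1$. The game is played on a sequence $y_1\le\dots\le y_w$ in $[N]$, with one player for each $i\in\{7,\dots,w-7\}$. Player $i$ sees every entry except the twelve entries $y_{i-5},\dots,y_{i+6}$. It then names an integer $z$, possibly at random, or passes.

We say that $z$ *lies in gap $j$* if $y_j\le z<y_{j+1}$. Player $i$ *wins* if its guess lies in gap $i$. Let $p_i(y)$ be the probability that it wins.

**Lemma 7** *The players have strategies such that $\max_ip_i(y)\ge1/100$ for every strictly increasing $y\in[N]^w$.*

We first show that a short list of candidates, shared by neighboring players, is enough. To *play from a set $Z$*, player $i$ names a uniformly random element of $Z\cap[y_{i-6},y_{i+7})$, and passes if there is none.

**Lemma 8** *Suppose that $|Z|\le2^{L+1}$ and that an element of $Z$ lies in gap $i_0$, where $32L-6\le i_0\le96L+5$. Then some player wins with probability at least $1/25$ by playing from $Z$, and all indices hidden from that player are within $18L$ of $i_0$.*

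**Proof:** Let $\nu_j$ count the elements of $Z$ in gap $j$. Choose $i$ to maximize $\nu_i2^{-\lceil|i-i_0|/6\rceil}$. The maximum is at least $1$, so $|i-i_0|\le6(L+1)$. Thus $i$ is a player, and its hidden indices are within $6L+12\le18L$ of $i_0$. Maximality gives $\nu_j\le2\nu_i$ whenever $|j-i|\le6$. The winning probability is therefore $\nu_i/\sum_{|j-i|\le6}\nu_j\ge1/25$. ∎

**Proof of Lemma 7:** Single out three *landmarks* and $2L$ *pivots*:
$$\alpha=y_{32L},\quad\beta=y_{64L},\quad\gamma=y_{96L},\qquad a_r=y_{7r},\quad b_r=y_{w+1-7r}\quad(1\le r\le L).$$
The pivots have indices at most $7L$ or at least $121L$. The indices hidden from the player in Lemma 8 lie in $[8L,119L]$, so that player sees every pivot.

*Scales.* Let $\mathrm{len}(t)=\lfloor\log_2t\rfloor+1$ for integers $t\ge1$, and $\mathrm{len}(t)=0$ for $t\le0$. For each word $\omega$ of length at most $L$ over $\{\mathsf a,\mathsf b\}$ we define a nondecreasing function $v_\omega:[N]\to\mathbb Z$. The empty word gives the identity. If $\omega$ has length $r-1$, then
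$$v_{\omega\mathsf a}(x)=\mathrm{len}\big(v_\omega(x)-v_\omega(a_r)\big),\qquad v_{\omega\mathsf b}(x)=-\mathrm{len}\big(v_\omega(b_r)-v_\omega(x)\big).$$

If the range of $v_\omega$ has diameter $R$, the ranges of these two functions have diameter at most $\mathrm{len}(R)$. For $j\ge2$,
$$\mathrm{len}(2\,\mathrm{tow}(j)-1)=\mathrm{tow}(j-1)+1\le2\,\mathrm{tow}(j-1)-1.$$
So the diameter is at most $3$ after $L-1$ letters and at most $2$ after $L$ letters. Hence
$$Z_0=\{z: v_\omega(z)<v_\omega(z+1)\text{ for some }\omega\text{ of length }L\}$$
has at most $2^{L+1}$ elements. It is determined by the pivots.

For words of length less than $L$, we obtain two more candidates by reflecting one landmark in another on the scale $v_\omega$:
$$z^+_\omega=\max\{x:v_\omega(x)\le2v_\omega(\beta)-v_\omega(\alpha)\},$$
$$z^-_\omega=\min\{x:v_\omega(x)\ge2v_\omega(\beta)-v_\omega(\gamma)\}-1.$$
Let $Z_+$ and $Z_-$ be the sets of these candidates. Each has fewer than $2^L$ elements. Note that $Z_+$ is determined by $\alpha$, $\beta$ and the pivots, while $Z_-$ is determined by $\beta$, $\gamma$ and the pivots.

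*A search.* The following procedure starts with the empty word and maintains the invariant $v_\omega(\alpha)<v_\omega(\gamma)$. In round $r=1,\dots,L$, write $v=v_\omega$.

- If $v(\beta)-v(\alpha)\ge v(\gamma)-v(\beta)$, let $z=z^+_\omega$, so that $z\ge\gamma$. Stop if $z<b_r$. Otherwise append $\mathsf b$ to $\omega$.
- If not, let $z=z^-_\omega$, so that $z<\alpha$. Stop if $z\ge a_r$. Otherwise append $\mathsf a$ to $\omega$.

To check the invariant, suppose that $\mathsf b$ is appended. Then $v(b_r)\le2v(\beta)-v(\alpha)$, so
$$v(b_r)-v(\alpha)\ge2\big(v(b_r)-v(\beta)\big)\ge2\big(v(b_r)-v(\gamma)\big).$$
The left side is positive. Therefore $\mathrm{len}(v(b_r)-v(\alpha))>\mathrm{len}(v(b_r)-v(\gamma))$, as required. The other case is symmetric.

*The strategy.* Each player chooses uniformly among four options. The first three are to play from $Z_0$, $Z_+$ or $Z_-$, passing if an entry needed to compute that set is hidden. The fourth is to run the search, passing if a landmark is hidden. In this option the player names the current $z$ as soon as the search stops or the pivot needed for the stopping test is hidden. It passes if neither happens.

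*Analysis.* It suffices to find a player and an option that win with probability at least $1/25$. Run the search on the full sequence.

**Case (A): the search never stops.** By the invariant, an element of $Z_0$ lies in a gap $i_0$ with $32L\le i_0<96L$. The player given by Lemma 8 sees all pivots, so it can play from $Z_0$.

**Case (B): the search stops in round $r$ with $z=z^+_\omega$.** Then $z$ lies in a gap $i_0$ with $96L\le i_0\le w-7r$.

If $i_0\le96L+5$, apply Lemma 8 to $Z_+$. The resulting player sees all pivots and all entries with index below $78L$, including $\alpha$ and $\beta$. So it can play from $Z_+$.

If $i_0\ge96L+6$, the indices hidden from player $i_0$ lie in $[96L+1,\,w+6-7r]$. This player sees all landmarks and all pivots of rounds before $r$. Under the fourth option it therefore reaches round $r$. There it names $z$, whether or not it sees $b_r$, and wins.

**Case (C): the search stops with $z=z^-_\omega$.** This is the mirror image of Case (B), using $Z_-$ when $32L-6\le i_0<32L$. ∎

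### 4.3. From guesses to scores

Define
$$(g_0,g_1,\dots,g_6)=(16,-24,28,-22,12,-4,1),$$
and $g_j=0$ for $j>6$. Direct calculation gives
$$\sum_{j\in\mathbb Z}g_{|j|}=-2\tag{2}$$
and
$$\sum_{j=0}^6g_j\binom6jt^j(1-t)^{6-j}=\Big(4(1-t)^3-18t(1-t)^2+12t^2(1-t)-t^3\Big)^2.\tag{3}$$
(The cubic is a multiple of the Christoffel–Darboux kernel of the Legendre polynomials at an endpoint.)

Think of $g_{|j-i|}$ as a reward placed on gap $j$ when player $i$ wins. By (2), the total of these rewards is negative. The next lemma shows that the expected reward on the target's gap is nevertheless nonnegative.

**Lemma 9** *Let $7\le i\le n-7$. Suppose that a guess $z$ is generated from independent randomness and the points $X_j$ with $j\notin\{i-5,\dots,i+6\}$. Let $W$ be the event that a guess is made and $x_i\le z<x_{i+1}$. Then $\mathbb E[\mathbf 1_W\,g_{|I-i|}]\ge0$ for all $D$ and $\theta$.*

**Proof:** Condition on the visible points and on $z$. If $\theta<x_{i-6}$ or $\theta\ge x_{i+7}$, then $|I-i|\ge7$ and the reward is zero. So assume that $x_{i-6}\le\theta<x_{i+7}$.

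The tagged distribution has no atoms. The hidden points are therefore the order statistics of twelve independent draws from its restriction to the interval $(X_{i-6},X_{i+7})$. The event $W$ says that exactly six of them have value at most $z$. Given $W$, they consist of six independent draws from the part of the interval with values at most $z$, and six from the remaining part.

If $\theta\le z$, then $i-I$ counts the draws in the first group that exceed $\theta$. If $\theta>z$, then $I-i$ counts the draws in the second group that are at most $\theta$. In both cases $|I-i|$ is binomial with six trials, and (3) shows that the conditional mean of $g_{|I-i|}$ is nonnegative. ∎

We now spread the surplus from (2) over a window of $w$ points. Let $\sigma=1/50$. For a nondecreasing $y\in[N]^w$ and $1\le j\le w-1$, put
$$\tau_j=\mathbf 1\{y_j=y_{j+1}\},\qquad s_j=2p_j(y)+\tau_j,\qquad S=\sum_js_j,$$
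where $p_j$ comes from Lemma 7, and $p_j=0$ if $j$ is not a player. Then $S\ge\sigma$, by Lemma 7 if $y$ has no ties and trivially otherwise. Define
$$\rho_j(y)=\sum_ip_i(y)g_{|j-i|}-\tau_j+\left(1-\frac\sigma S\right)s_j+\frac\sigma{w-1},\tag{4}$$
and let $\rho_j(y)=0$ for $j\notin\{1,\dots,w-1\}$.

**Lemma 10** *For every $y$, the numbers $\rho_j(y)$ sum to zero, and their partial sums have absolute value at most $51$. For $0\le a\le n-w$, the window $y^a=(x_{a+1},\dots,x_{a+w})$ satisfies*
$$\mathbb E\big[\rho_{I-a}(y^a)\big]\ge\frac\sigma{w-1}\Pr(a<I<a+w).$$

**Proof:** For $1\le j\le w-1$, rewrite (4) as
$$\rho_j=\sum_ip_i\big(g_{|j-i|}+2\cdot\mathbf 1\{j=i\}\big)+\sigma\left(\frac1{w-1}-\frac{s_j}S\right).$$
The pattern multiplying $p_i$ is supported on $i-6\le j\le i+6$, and its successive partial sums are
$$1,\,-3,\,9,\,-13,\,15,\,-9,\,9,\,-15,\,13,\,-9,\,3,\,-1,\,0.$$
The positive entries total $50$ and the negative entries total $-50$. Since $0\le p_i\le1$, the first term has sum zero and partial sums in $[-50,50]$. The second has sum zero and partial sums in $[-\sigma,\sigma]$.

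For the last claim, evaluate (4) at $j=I-a$. The first term vanishes unless $a<I<a+w$, and has nonnegative expectation by Lemma 9. The second is zero, because the target never separates equal values. The third is nonnegative, and the fourth gives the stated bound. ∎

**Lemma 11** *There is a $w$-local supervised algorithm whose score vector has saving at least $1/(10200\,w)$ for all $D$ and $\theta$.*

**Proof:** Average the rewards over the windows, and use them as decrements of the score:
$$R_j=\frac1{w-1}\sum_{a=0}^{n-w}\rho_{j-a}(y^a),\qquad q'_i=\frac12-\frac1{102}\sum_{j<i}R_j\quad(1\le i\le n).$$
If $n<w$, there are no windows and $R_j=0$.

By Lemma 10, a window contributes to $\sum_{j<i}R_j$ only if it has gaps on both sides of rank $i$. There are fewer than $w-1$ such windows. So the sum lies in $[-51,51]$, and $q'_i\in[0,1]$.

We have $q'_j-q'_{j+1}\ge R_j/102$ for all $0\le j\le n$, since equality holds for the inner gaps and $R_0=R_n=0$. Each gap $j$ with $w\le j\le n-w$ belongs to $w-1$ windows. Lemma 10 therefore gives
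$$\mathbb E[q'_I-q'_{I+1}]\ge\frac\sigma{102\,w}\Pr(w\le I\le n-w).$$

For targets near the ends of the sample, use
$$q''_i=\frac12+\frac12\left(1-\frac iw\right)_+-\frac12\left(1-\frac{n+1-i}w\right)_+\quad(1\le i\le n).$$
Here $q''_j-q''_{j+1}$ is always nonnegative, and it is at least $1/(2w)$ if $j<w$ or $j>n-w$. Hence $q=(q'+q'')/2$ has saving at least $\sigma/(204\,w)=1/(10200\,w)$.

Finally, $q_i$ depends only on $\min\{i,w\}$, on $\min\{n+1-i,w\}$, and on the values within $w-1$ ranks of $i$. When the label of the test point is not forced, all training points below it are positive and all those above it are negative. So the algorithm is $w$-local. ∎

### 4.4. Unlabeled examples

Genuine unlabeled examples are easier to use. As in Helmbold and Long (2012), we close the line into a circle.

**Lemma 12** *With $u\le n$ unlabeled examples, there is a score vector with saving at least $u/(4n)$.*

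**Proof:** Sort all $T=n+u$ tagged points and arrange them cyclically. Call the training and test points *main*. Let $e_i^+$ and $e_i^-$ indicate that the cyclic successor and predecessor of $X_i$, respectively, are not main. Set $q_i=(1+e_i^+-e_i^-)/2$.

Condition on the sorted list of all $T$ points. The target then sits between two fixed cyclically adjacent positions, and the main positions form a uniformly random $n$-subset. Let $X_J$ be the first main point cyclically after the target.

The predecessor of $X_J$ is main exactly when both positions next to the target are main. This has probability $n(n-1)/(T(T-1))$. Reading positions from the target onward, the successor of $X_J$ is main exactly when the second spacing is $1$. By exchangeability of the spacings, this has probability $n/T$. Since $q_{I+1}\le q_J$,
$$\mathbb E[q_{I+1}]\le\frac12+\frac12\left(\frac{n(n-1)}{T(T-1)}-\frac nT\right)=\frac12-\frac{nu}{2T(T-1)}.$$
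The same bound holds for $\mathbb E[1-q_I]$. So the saving is at least $nu/T^2\ge u/(4n)$. ∎

### 4.5. Putting it together

We have three score vectors. The linear scores $q_i=1-i/(n+1)$ save $1/(m+2)$. Lemma 11 saves at least $1/(2\cdot10^6L)$. Lemma 12, applied to at most $n$ of the unlabeled examples, saves $\min\{u,n\}/(4n)$. The largest of these guarantees is $\Omega(\varepsilon)$, so Lemma 6 gives the first assertion of Theorem 2. The second follows from Lemmas 6 and 11.

## 5. Proof of Theorem 3

Let $\mathcal A$ be $k$-local and put $\delta=2^{-L}/4$. For $2\le z_1<\dots<z_{2k+1}\le N$, let $f(z_1,\dots,z_{2k+1})$ be the probability that $\mathcal A$ predicts $+$ on $z_{k+1}$ when the positive examples it sees are $z_1,\dots,z_k$ and the negative ones are $z_{k+2},\dots,z_{2k+1}$.

Color each such tuple with $\lfloor f/\delta\rfloor$. This uses $Q=1/\delta+1$ colors. Let $M=4^L$. For large $L$ we have $3MQ\log_2Q\le\mathrm{tow}(\lfloor L/4\rfloor)$, and since $2k\le L/2$,
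$$\exp_{2k}(3MQ\log_2Q)\le\mathrm{tow}(L-1)\le N-1.$$
Lemma 5 gives a set $H\subseteq\{2,\dots,N\}$ of size $M$ on whose tuples $f$ varies by at most $\delta$.

Let $D$ draw a uniform point of $H$ with probability $100L/n$, and the point $1$ otherwise. Let $\theta$ split $H$ into equal halves.

Each half receives a binomial number of the $n$ points, with mean $50L$. By the Chernoff bound, it receives fewer than $25L$ with probability at most $e^{-50L/8}\le\delta$. The probability that a point of $H$ is repeated is at most $(100L)^2/M$, which is at most $\delta$ for large $L$. So with probability at least $1-3\delta$, the points in $H$ are distinct and each half contains at least $k+1$ of them.

Condition on such a multiset of $n$ points. If the test point is the greatest positive point, the mistake probability is at least $1-\max_Hf$. If it is the least negative point, the mistake probability is at least $\min_Hf$. Each of these events has probability $1/n$. Therefore
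$$n\cdot\mathrm{Err}(\mathcal A;D,\theta)\ge(1-3\delta)(1-\delta)\ge1-2^{-L}.$$

## 6. Proof of Corollary 4

Helmbold and Long (2012, proof of Theorem 2) show that for every $D$ and every $m\ge4$, an algorithm that knows $D$ can guarantee mistake probability at most $1/(2m+2)$. Thus $n\cdot\mathrm{opt}^*_N(m)\le1/2$.

For a lower bound, let $s=(N-1)^{1/3}\le n$. Let $D$ draw a uniform point of $\{2,\dots,N\}$ with probability $s/n$, and the point $1$ otherwise. Choose $\theta$ uniformly from $[N]$. Condition on exactly $k$ of the $n$ points exceeding $1$, and on these being distinct. Let $G_0,\dots,G_k$ be their spacings within $\{2,\dots,N\}$, which sum to $N$.

Suppose that the $i$th of these points is the test point. The $G_{i-1}$ targets just below it and the $G_i$ targets at or just above it give the same training labels, but disagree on it. So any algorithm errs with probability at least $\min\{G_{i-1},G_i\}/N$.

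Given $G_{i-1}+G_i=t$, the variable $G_i$ is uniform on $\{1,\dots,t-1\}$, so the minimum has mean at least $t/4$. Also $\mathbb E[G_{i-1}+G_i]=2N/(k+1)$. Summing over $i$, we find that $n$ times the conditional mistake probability is at least $k/(2(k+1))$.

The number of points exceeding $1$ is binomial with mean $s$, and a repetition among them has probability at most $s^2/(N-1)=1/s$. Hence
$$\frac12-\frac1{(N-1)^{1/3}}\le n\cdot\mathrm{opt}^*_N(m)\le\frac12.$$
For $m\ge N$ and $u=0$ we have $\varepsilon=\Theta(1/L)$. Since $(N-1)^{-1/3}=o(1/L)$, the corollary follows from Theorems 1 and 2.

## 7. Conclusion

The numerical values of examples carry information about the label that no choice of distribution and target can completely conceal. On a domain of size $N$, this information is worth $\Theta(m/\log^*N)$ unlabeled examples. It cannot be recovered from the version space alone, and in the worst case a learner must look $\Theta(\log^*N)$ examples away from the boundary to obtain it.

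Our constants are far from practical, and we have not determined the coefficient of $1/\log^*N$. Our results are also confined to initial intervals. It would be interesting to know whether finite precision can similarly replace unlabeled data for halfspaces, or for all classes of finite Littlestone dimension.
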